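\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F_2}
\newcommand{\fib}{\mathcal F}
\newcommand{\EXP}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\pv}{\operatorname{pv}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{Typical Fibers Are Universal:\\ Limits of Learning to Sample for Goodness-of-Fit Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact goodness-of-fit tests for log-linear models use a sample from the fiber of the observed table. Sampling is hard in the worst case, but this leaves room for a learned sampler that succeeds on the tables a model actually generates. We determine the complexity of this average-case problem for product-multinomial data with known cell probabilities. From any function $f$ given by branching programs, we construct a no-three-way interaction model with fixed stratum totals and with all three dimensions of polynomial size. Sampling the fiber of a table drawn from this model is equivalent, up to inverse-polynomial error, to sampling $f^{-1}(f(x))$ given a random $x$. Consequently, the conditional laws on typical fibers of all log-affine models can be sampled in polynomial time if and only if all such functions can be inverted on average in polynomial time. If factoring is hard for circuits, there are explicit designs on which every polynomial-size policy has error tending to one, and others on which a small accurate sampler exists but cannot be learned in polynomial time. If quadratic residuosity is hard, no polynomial-time algorithm approximates the exact likelihood-ratio $p$-value to within $0.1$, with probability $0.95$ under the null, for all designs.
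\end{abstract}

\section{Introduction}

Let $u\in\mathbb Z^d_{\ge0}$ be a table of counts and let $M\in\mathbb Z^{n\times d}$ be the design matrix of a log-affine model. An exact test of fit compares $u$ with the other members of its \emph{fiber}
\[
\fib(u)=\{v\in\mathbb Z_{\ge 0}^d: Mv=Mu\}.
\]
The reference distribution is the conditional law given $Mu$ \cite{DS98}, or the uniform law in the case of the conditional volume test \cite{DE85}.

Gvozdanovi\'c and Petrovi\'c \cite{GP} propose to \emph{learn} the sampler: a reinforcement learning agent is trained to combine lattice basis vectors into feasible moves. Their aim is an exact test that scales across model families. The known NP-hardness results do not rule this out, because they concern margins chosen by an adversary. A statistician would be content with a sampler that works for most tables drawn from the model, even at the price of long training. This leads to the following question.

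\medskip
{\bf Problem.} \emph{Given a log-affine model and a table $U$ drawn from it, can one sample from $\fib(U)$ efficiently, with small error on average over $U$? Can a sampler that does so be learned?}
\medskip

We answer it for product-multinomial data, in which each stratum has a total fixed by design, and for samplers that are told the cell probabilities. The argument has four parts.
\begin{itemize}
\item In \S\ref{sec:setup} we define the average-case problem and a notion of encoding that preserves it.
\item In \S\ref{sec:construction} we encode any function given by branching programs, such as a function computable in logarithmic space, in the two-way margins of a random three-way table.
\item Section~\ref{sec:main} contains the main results. Typical fibers of the no-three-way interaction model are universal for these functions (Theorem~\ref{thm:universal}). Sampling their conditional laws is equivalent to inverting all these functions on average (Theorem~\ref{thm:equiv}). Neither theorem uses an unproved assumption.
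\item Section~\ref{sec:consequences} draws consequences for training and for $p$-values, assuming the hardness of factoring and of quadratic residuosity.
\end{itemize}
Complete proofs are in the appendices.

\paragraph{Interpretation of results.}
The sufficient statistic is a linear function of independent observations, so one might expect its typical fibers to be simpler than the level sets of a general computation. Theorem~\ref{thm:universal} shows that they already reproduce the level sets of every logarithmic-space computation. A general polynomial-time sampler would therefore break every one-way function in this class, whether or not it has any linear structure. Theorem~\ref{thm:equiv} adds that one-wayness is the only obstruction.

\paragraph{Practical considerations.}
Our designs are unbalanced: stratum totals are $0$, $1$, or polynomially large. The number of response categories grows, and the polynomials have large degree. The results limit what a method can guarantee for all designs, and do not predict failure on a particular data set. They also leave intact the validity of exchangeable Monte Carlo tests \cite{BC89}, which does not require mixing.

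\paragraph{Related literature.}
The closest result on tables is the theorem of De Loera and Onn \cite{DLO06} that every bounded integer program is a fiber of the no-three-way interaction model. Theorem~\ref{thm:universal} is an analogue in which the model, rather than the reduction, chooses the margins. Particular linear maps are known to be one-way under subset-sum and lattice assumptions \cite{IN96,Ajtai}; we need to start from an arbitrary function.

Our tools come from randomized encodings \cite{FKN,IK02,AIK06}, and Proposition~\ref{prop:read} is due to \cite{IK02,AIK06}. Functions in which each input affects boundedly many outputs were studied in \cite{AIK09} under coding assumptions. Additive encodings were introduced in \cite{HIKR}, and Bitansky, Erabelli, Garg and Ishai \cite{BEGI} proved that statistical ones exist for all functions. We borrow from this line of work the ideas of adding noise conditionally and of suppressing leakage by parity sharing. An efficient additive encoding is not enough for us, because each state of a party becomes a category of the table. Every party must therefore use only logarithmically many random bits in total. Propositions~\ref{prop:local} and~\ref{prop:additive} achieve this for random inputs.

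\subsection{Historical context for learning to sample}
Impagliazzo and Luby \cite{IL89} showed that if preimages can be found on average, then they can be sampled almost uniformly. The prefix argument of \cite{HHRVW} relates inversion to the task of sampling a second preimage when a first one is given. The latter task is the relevant one here, since the statistician already holds a point of the fiber. We use both arguments to pass from Theorem~\ref{thm:universal} to Theorem~\ref{thm:equiv}. More recently, Risteski and Vuong \cite{RV26} used signature schemes to prove hardness of learning to sample Ising models.

\subsection{State of the art of fiber sampling}
Markov bases connect all fibers \cite{DS98}; see \cite{MB25} for a survey. For two-way tables, an exact uniform sampler with polynomial expected running time for all margins has been announced \cite{OAI}. For three-way tables with fixed two-way margins, feasibility is NP-complete \cite{IJ94}. The reductions in \cite{IJ94,DLO06} do not show that hard margins occur with appreciable probability under the model. The convergence analysis in \cite{GP} is asymptotic and concerns the reward of the policy. In the experiments of \cite{CZ26}, the actor-critic sampler explored some fibers well and found a single state in others.

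\section{The average-case sampling problem}\label{sec:setup}

\subsection*{Fiber basics}
An \emph{instance} consists of a matrix $M$, a partition of the $d$ cells into strata whose indicator vectors are rows of $M$, a total $N_s\ge0$ for each stratum $s$, and positive rational cell probabilities $p_c$ summing to one in each stratum. The random table $U$ records $N_s$ independent individuals from each stratum. The \emph{size} of the instance is its length, with the totals and the entries of $M$ written in unary. The conditional law of $U$ on $\fib(u)$ is
\[
H_u(v)\ \propto\ \prod_c p_c^{v_c}/v_c!.
\]
In a \emph{no-three-way instance}, the cells are triples $(i,j,k)$, the strata are the pairs $(i,j)$, the matrix $M$ computes the three two-way margins, and $p_{ijk}\propto\exp(\theta_{ik}+\theta'_{jk})$ within each stratum. We call $k$ the \emph{response}. In this case $H_u(v)\propto 1/\prod_c v_c!$ is the hypergeometric law.

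\subsection*{What it takes to sample}
Write $\TV$ for total variation distance. A \emph{fiber sampler} is a randomized algorithm $S$ that receives $U$. Its \emph{error} is $\EXP_U\TV(S(U),H_U)$, where $S(U)$ stands for the law of its output. For the \emph{uniform target}, replace $H_U$ by the uniform law on $\fib(U)$.

A trained policy of polynomial circuit size, run for polynomially many steps with or without a Metropolis correction, is a fiber sampler of polynomial circuit size. If training takes polynomial time, the whole procedure is a polynomial-time sampler. Our algorithms may draw uniform integers from a given range, which fair coins simulate with exponentially small error.

\subsection*{Recasting functions as fibers}
A \emph{branching program} is an acyclic directed graph with a start node and an accepting sink. Each non-sink node reads one input bit, which selects one of its two outgoing edges. The output is $1$ if the selected path accepts. A \emph{program} $f:\{0,1\}^m\to\{0,1\}^\ell$ is a list of $\ell$ branching programs, and $|f|$ is $m$ plus their total size. Boolean formulas and logarithmic-space computations convert to programs in polynomial time. This includes integer multiplication and division \cite{HAB}.

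Let $F$ be a map on a finite set $\Omega$, and let $\omega\in\Omega$ be uniform. Denote by $\nu_F(\omega)$ the uniform law on $F^{-1}(F(\omega))$. A \emph{resampler} for $F$ is a randomized algorithm $R$, and its error is $\EXP_\omega\TV(R(\omega),\nu_F(\omega))$.

\begin{definition}\label{def:enc}
Let $\psi$ map $\Omega$ to the domain of $f$, so that $x=\psi(\omega)$ is uniform. We call $F$ an \emph{$\eps$-encoding} of $f$ via $\psi$ if the following hold.
\begin{enumerate}
\item[(E1)] There is a Markov kernel $\mathsf{Sim}$ such that the laws of $(x,F(\omega))$ and $(x,\mathsf{Sim}(f(x)))$ are within $\eps$.
\item[(E2)] There is a map $\mathsf{Dec}$ such that $\mathsf{Dec}(F(\omega))=f(x)$ with probability at least $1-\eps$.
\item[(E3)] In polynomial time one can evaluate $\psi$, sample uniformly from $\psi^{-1}(x)$, and sample uniformly from $F^{-1}(z)\cap\psi^{-1}(x)$ whenever this set is nonempty.
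\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:transfer}
For an $\eps$-encoding, $\EXP_\omega\TV\big(\psi_*\nu_F(\omega),\nu_f(\psi(\omega))\big)\le5\eps$. A resampler of error $\delta$ for either of $F$ and $f$ gives one of error at most $\delta+5\eps$ for the other, using one call and polynomial additional time.
\end{lemma}

\section{Encoding a computation in a random table}\label{sec:construction}

There are four steps. Each construction is deterministic. It takes time polynomial in $1/\eps$ and the size of its input, as do the algorithms in (E3).

\subsection{The outputs}
\begin{proposition}[\cite{IK02,AIK06}]\label{prop:read}
Every program has a $0$-encoding by a Boolean map in which each output bit reads at most $5$ input bits.
\end{proposition}

\subsection{The inputs}
Call a Boolean map \emph{local} if each output bit reads at most $10$ input bits and each input bit is read by at most $100$ output bits.

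\begin{proposition}\label{prop:local}
Every Boolean map whose output bits each read at most $5$ input bits has a local $\eps$-encoding.
\end{proposition}

\subsection{The sum}
An \emph{additive map} has the form
\[
G(\sigma)=G_1(\sigma_1)+\dots+G_J(\sigma_J),\qquad \sigma\in\{0,\dots,Q-1\}^J,
\]
where the $G_j(k)$ are explicitly listed vectors over $\F$ and $Q\ge4$ is a power of two. We call $\sigma_j$ the \emph{state} of \emph{party} $j$. Since the vectors are listed, the size of $G$ is at least $JQ$.

\begin{proposition}\label{prop:additive}
Every local map has an additive $\eps$-encoding.
\end{proposition}

\subsection{The table}
\begin{proposition}\label{prop:table}
For every additive map $G$ there is a no-three-way instance with $Q$ responses and exactly $J$ strata of total one, with the following properties. Let $\sigma(u)$ list the responses in these strata. Then $\sigma(U)$ is uniform. With probability at least $1-\eps$, the map
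\[
\sigma:\ \fib(U)\longrightarrow G^{-1}\big(G(\sigma(U))\big)
\]
is a bijection, its inverse is computable in polynomial time from $U$, and $H_U$ is within $\eps$ of uniform.
\end{proposition}

\section{Universality and complexity analysis}\label{sec:main}

\begin{theorem}[Universality of typical fibers]\label{thm:universal}
Given a program $f:\{0,1\}^m\to\{0,1\}^\ell$ and $0<\eta<1$, one can construct, in time polynomial in $|f|$ and $1/\eta$, a no-three-way instance and a circuit $X$ from tables to $\{0,1\}^m$ with the following properties.
\begin{enumerate}
\item[(i)] $X(U)$ is uniform, and $\EXP_U\TV\big(X_*H_U,\ \nu_f(X(U))\big)\le\eta$.
\item[(ii)] A fiber sampler of error $\delta$ gives a resampler for $f$ of error at most $\delta+\eta$, and conversely. Each conversion uses one call and polynomial additional time.
\end{enumerate}
Both statements also hold for the uniform target.
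\end{theorem}

\paragraph{Proof intuition.}
Changing one individual moves $MU$ by one of polynomially many known vectors, while changing one input bit can alter $f(x)$ unpredictably. We therefore store each input bit as the \emph{majority} of many individuals. A linear code decodes on the majority side and fails to decode on the minority side. This gives every use of the bit exactly one of two keys, and a symmetry hides which value won the vote. After this step each individual takes part in boundedly many operations. We express these by sums, using logarithmically many random bits. Finally, large strata act as wires that add integers and test parities. Their random counts absorb every change that the wires have to carry.

\begin{theorem}[Sampling is equivalent to inverting]\label{thm:equiv}
The following are equivalent. In each statement, one randomized algorithm receives the instance or program and $\delta>0$, and runs in time polynomial in its size and $1/\delta$.
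\begin{enumerate}
\item[(a)] For every no-three-way instance, given $U$, one can sample $H_U$ with error at most $\delta$.
\item[(b)] For every instance, given only $MU$, one can sample $H_U$ with error at most $\delta$.
\item[(c)] For every program $f$, given $f(x)$ for uniform $x$, one can find a preimage with probability at least $1-\delta$.
\end{enumerate}
Statement (a) with the uniform target also implies (c).
\end{theorem}

In cryptographic terms, (c) says that no function computable in logarithmic space is even weakly one-way, when the function may depend on an auxiliary input.

\section{Consequences for learning and testing}\label{sec:consequences}

Let $\mathcal C_\lambda$ be the set of products of two distinct $\lambda$-bit primes. We say that \emph{factoring is hard for circuits} if every polynomial-size circuit family factors a uniform $q\in\mathcal C_\lambda$ with probability $\lambda^{-\omega(1)}$. We draw three conclusions, of which the first two hold for both targets.

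\medskip
{\bf (1)} A good small policy need not exist, however long one trains before seeing the table.

\begin{corollary}\label{cor:none}
Suppose that factoring is hard for circuits. There is a sequence of no-three-way instances, constructible in time polynomial in $\lambda$, on which every fiber sampler of polynomial circuit size has error $1-o(1)$.
\end{corollary}

{\bf (2)} A good small sampler can exist and still be out of reach of efficient training.

\begin{corollary}\label{cor:unlearnable}
From $q\in\mathcal C_\lambda$ one can construct in polynomial time a no-three-way instance that has a fiber sampler of polynomial circuit size and error $o(1)$. If factoring is hard for circuits, every polynomial-time procedure that receives $q$, the instance and $U$ has error $1-o(1)$ on average over $q$.
\end{corollary}

{\bf (3)} Computing the $p$-value by other means does not remove the difficulty. Let $\pv(u)$ be the $H_u$-probability that the likelihood-ratio statistic against the saturated model is at least its value at $u$.

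\begin{theorem}\label{thm:pvalue}
Suppose that a polynomial-time algorithm, given any no-three-way instance and $U$, estimates $\pv(U)$ to within $0.1$ with probability at least $0.95$ over $U$ and its own coins. Then one can decide in randomized polynomial time whether a given unit modulo $q\in\mathcal C_\lambda$ is a square.
\end{theorem}

Two cases remain open. The worst-case theorem of \cite{DLO06} needs only three responses, and we do not know whether Theorem~\ref{thm:universal} holds with a bounded number. Nor do we know whether it holds when the stratum totals are random, as under Poisson sampling. Our proof uses strata that contain exactly one individual.

\appendix

\section{Transfer of samplers: proof of Lemma~\ref{lem:transfer}}

Put $Z=F(\omega)$ and $Z'=\mathsf{Sim}(f(x))$. We may assume that $\mathsf{Dec}$ takes values in the image of $f$. Let $\mathsf K(z)$ be a uniform element of $f^{-1}(\mathsf{Dec}(z))$. By (E1) and (E2), $\mathsf{Dec}(Z')\ne f(x)$ with probability at most $2\eps$. Given $(f(x),Z')$, the point $x$ is uniform on $f^{-1}(f(x))$. Hence the successive distances between the laws of
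\[
(Z,x),\qquad (Z',x),\qquad (Z',\mathsf K(Z')),\qquad (Z,\mathsf K(Z))
\]
are at most $\eps$, $2\eps$ and $\eps$. The distance between the first and the last equals $\EXP\TV(\psi_*\nu_F(\omega),\mathsf K(Z))$. By (E2), the law of $\mathsf K(Z)$ is $\nu_f(x)$ outside an event of probability $\eps$. This proves the inequality.

To resample $x$ using a resampler $R$ for $F$, draw $\omega$ uniformly from $\psi^{-1}(x)$ and return $\psi(R(\omega))$. To resample $\omega$ using a resampler $R$ for $f$, draw $x'=R(\psi(\omega))$ and return a uniform point of $F^{-1}(F(\omega))\cap\psi^{-1}(x')$, or $\omega$ if there is none. The second procedure would be exact if $x'$ had law $\psi_*\nu_F(\omega)$. Both error bounds follow from the triangle inequality and the convexity of $\TV$. \qed

\section{Bounded reading: proof of Proposition~\ref{prop:read}}

We include a proof in order to verify (E3). In this appendix and the next two, arithmetic on bits is over $\F$. We call the input of an encoding its \emph{seed}, and to \emph{publish} a value means to include it in the output.

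Treat each output bit of $f$ separately, with fresh randomness, and let $\psi$ forget this randomness. Discard unreachable non-accepting nodes, and order the nodes topologically from the start node $1$ to the accepting node $s$. We may assume $s\ge2$. Let $A(x)$ be the adjacency matrix of the edges selected by $x$, and let $B(x)=I+A(x)$. Since $B^{-1}=\sum_kA^k$, the output bit is $(B^{-1})_{1s}$.

Let $\mathcal L$ and $\mathcal R$ be the groups of upper unitriangular matrices whose last column and whose first row, respectively, agree with $I$. Replacing $B$ by $LBR$, with $L\in\mathcal L$ and $R\in\mathcal R$, preserves $b=(B^{-1})_{1s}$. Conversely, row operations from $\mathcal R$ turn rows $2,\dots,s$ of $B^{-1}$ into those of $I$. Column operations from $\mathcal L$ then leave $b$ as the only possibly nonzero entry above the diagonal. Thus $b$ and the double coset $\mathcal LB\mathcal R$ determine each other. For uniform $L$ and $R$, the matrix $Z=LB(x)R$ is uniform on this double coset.

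Each entry of $Z$ is a sum $t_1+\dots+t_k$ of terms that read at most three bits each. With fresh bits $r_i$, publish
\[
(t_1+r_1,\ r_1+t_2+r_2,\ \dots,\ r_{k-1}+t_k).
\]
This is a uniform vector with the given sum, which proves (E1) and (E2) with $\eps=0$. Given the output and $x$, the equation $LB(x)=ZR^{-1}$ is affine in the free entries of $L$ and $R^{-1}$, and each solution determines the $r_i$. Gaussian elimination gives (E3). \qed

\section{The majority gadget: proof of Proposition~\ref{prop:local}}\label{app:local}

Write each output of $f$ as $\varphi(x_{i_1},\dots,x_{i_5})$, repeating arguments if necessary. Call $(\varphi,t)$ an \emph{occurrence} of $x_{i_t}$. We build an independent gadget for each input bit, and then connect the gadgets.

\paragraph{The gadget.}
Fix an input bit and let $T$ be $32$ times its number of occurrences. Let $K=2h+1$ be a large odd integer. The seed contains uniform vectors $g_1,\dots,g_{K+T}\in\F^h$. Consider the linear system
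\begin{equation}\label{eq:system}
c_{p,j}+c_{p+1,j}=0\quad(p<K+T),\qquad s_{p,j}+s_{p,j-1}+g_{p,j}c_{p,j}=0\quad(p\le K+T),
\end{equation}
where $1\le j\le h$ and $s_{p,0}=0$. Its solutions are parametrized by $\mu=c_{1,\cdot}\in\F^h$, and they satisfy $s_{p,h}=\langle g_p,\mu\rangle$. Each equation has at most three variables and each variable occurs in at most three equations. Write an equation $E$ as $\sum_{v\in E}\gamma_{E,v}\,v=0$, and fix one of its variables $v(E)$.

The variables $s_{p,h}$ with $p\le K$ are the \emph{voters}, and those with $p>K$ are the \emph{taps}. Assign $32$ taps, indexed by $\F^5$, to each occurrence. For every variable $v$ of \eqref{eq:system}, the seed contains a \emph{mask} bit $a_v$ and two \emph{pad} bits $w_v(0),w_v(1)$. These are distinct seed bits, except that the $32$ taps of an occurrence share a mask. Publish:
\begin{enumerate}
\item all bits $g_{p,j}$;
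\item the sum of each two consecutive masks, in a fixed ordering of the masks;
\item the bit $\sum_{v\in E}\gamma_{E,v}\,w_v(b+a_v+a_{v(E)})$, for each equation $E$ and each $b\in\F$;
\item the bit $w_v(0)$, for each voter $v$.
\end{enumerate}
The map $\psi$ assigns to this gadget the majority $x$ of the masks of its voters.

\paragraph{What the gadget reveals.}
Put $z_v=a_v+x$. Flipping all masks flips $x$ and fixes $z$, so $x$ is uniform and independent of $(z,g,w)$. Items 1--4 are functions of $(z,g,w)$, and are therefore independent of $x$. They determine $z$: item 2 gives the masks up to a global flip, and $z$ is the choice whose voter majority is $0$.

Put $y_v=w_v(z_v)$ and $y'_v=w_v(z_v+1)$. Given $(x,z,g)$, the vectors $y$ and $y'$ are independent and uniform. Item 3 gives the left sides of \eqref{eq:system} at $y$, when $b=z_{v(E)}$, and at $y'$, for the other value of $b$. Item 4 gives $y_v$ for the majority voters and $y'_v$ for the minority voters.

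Call the gadget \emph{good} if the vectors $g_p$ of the majority voters span $\F^h$, and the vectors $g_p$ of the minority voters and the taps together are linearly independent. In a good gadget, $y$ is determined: two candidates differ by a solution of \eqref{eq:system} that vanishes on all majority voters, which forces $\mu=0$. On the other hand, \eqref{eq:system} has solutions that vanish on the minority voters and take any prescribed values on the taps. Hence, given $x$ and items 1--4, the values of $y'$ on the taps are independent and uniform.

Let $n_0\le h$ be the number of minority voters, and let $k\ge1$. If $n_0\le h-T-k$, the probability of a linear dependence is at most $2^{n_0+T-h}\le2^{-k}$, and the probability of failing to span is at most $2^{h-(K-n_0)}\le2^{-k}$. Every atom of the law $\mathrm{Bin}(K,1/2)$ is at most $K^{-1/2}$. Therefore
\[
\Pr(\text{not good})\le 2^{1-k}+2(T+k)K^{-1/2}.
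\]
If $f$ has $m$ inputs, choose $k$ logarithmic and $K$ polynomial so that this is at most $\eps/m$.

\paragraph{Connecting the gadgets.}
Consider an output $\varphi$. Let $a\in\F^5$ list the masks of its five occurrences, let $z\in\F^5$ list their $z$-values, and let $v(t,e)$ be the tap of occurrence $t$ with index $e$. Publish
\[
B_\varphi(e)=\varphi(e+a)+\sum_{t=1}^5w_{v(t,e)}(e_t),\qquad e\in\F^5.
\]
Suppose that all gadgets are good, and condition on $x$ and on items 1--4 of every gadget. Then
\[
B_\varphi(z)=\varphi(x_{i_1},\dots,x_{i_5})+\sum_ty_{v(t,z)},
\]
and the last sum is known. Each $B_\varphi(e)$ with $e\ne z$ contains a term $y'_{v(t,e)}$ that occurs in no other entry of any of these tables. So all such entries are independent and uniform.

The output therefore determines $f(x)$. It can also be generated from $f(x)$, by drawing items 1--4 and filling in the tables as just described. Both statements fail only if some gadget is not good. This proves (E1) and (E2).

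To sample from $\psi^{-1}(x)$, draw a seed and flip all masks in the gadgets with the wrong majority. Given the output and $x$, all masks and all $g_p$ are known, and the remaining conditions are affine in the pads. This proves (E3).

Finally, each output reads at most $10$ seed bits. A shared mask is read by at most $2+64+32$ outputs, and every other seed bit by at most $8$. \qed

\section{Small parties: proof of Proposition~\ref{prop:additive}}

The main ingredient is a two-party \emph{selector}. Its randomness must be linear in the logarithm of its inverse error. We obtain this by using noise of constant length and correcting the resulting mistakes with a syndrome, as in information reconciliation \cite{BBR}.

\begin{lemma}[Selector]\label{lem:selector}
Let $r$ be a positive multiple of $4$. In time $2^{O(r)}$ one can construct independent random vectors $A(a)$ and $B(s_0,s_1)$ in $\F^{O(r)}$, each using $O(r)$ fair bits, with the following property. For all bits $a,s_0,s_1$, the sum $A(a)+B(s_0,s_1)$ is within $6(0.95)^r$ of a law depending only on $s_a$, and $s_a$ can be decoded from the sum with error probability at most $6(0.95)^r$.
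\end{lemma}

\begin{proof}
Write $|v|$ for Hamming weight and $\one$ for the all-ones vector. For an $(r/4)\times r$ matrix $\Gamma$ over $\F$, put
\[
\Phi(\Gamma)=\sum_{0\ne v\in\ker\Gamma}8^{-|v|}+\sum_{\zeta\in\F^{r/4}}2^{-|\one+\zeta\Gamma|}.
\]
If $\Gamma$ is a uniform Toeplitz matrix, then $\Gamma v$ and $\zeta\Gamma$ are uniform for nonzero $v$ and $\zeta$. Thus
\[
\EXP\Phi\le2^{-r/4}(9/8)^r+2^{-r}+2^{r/4}(3/4)^r\le3(0.95)^r.
\]
Find by exhaustive search a Toeplitz matrix that meets this bound.

Put $s=s_0+s_1$. Party $A$ draws $\alpha\in\F^r$ uniformly with parity $a$, and party $B$ draws $\beta\in\F^r$ uniformly with parity $s_0$. Then $o=\beta+s\alpha$ is uniform with parity $s_a$, and it is independent of $\alpha$. The sum has three groups of coordinates. All noise below is independent, and unspecified contributions are zero.
\begin{enumerate}
\item For $i\le r$ and $b\in\F$ there is a slot $(i,b)$ of nine bits. Party $A$ adds uniform noise to it if $b\ne\alpha_i$. Party $B$ adds uniform noise to it if $\beta_i+sb=1$.
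\item Party $A$ publishes $\Gamma\alpha$.
\item For $j\le r/4$ and $b\in\F$ there is a slot of one bit. Party $B$ adds $(\Gamma\beta)_j+sb$ to it. Party $A$ adds a uniform bit if $b\ne(\Gamma\alpha)_j$.
\end{enumerate}
Condition on $(\alpha,o)$. In the first group, slot $(i,\alpha_i)$ is zero when $o_i=0$. In the third group, the slot with $b=(\Gamma\alpha)_j$ equals $(\Gamma o)_j$. All other slots are independent and uniform.

\emph{Decoding.} The last two groups give $\Gamma o$. Set $\hat o_i=0$ if one of the slots $(i,0),(i,1)$ is zero, and $\hat o_i=1$ otherwise. The errors $\hat o_i\ne o_i$ are independent, and each has probability at most $2^{-8}$. Return the parity of a vector $o'$ nearest to $\hat o$ with $\Gamma o'=\Gamma o$. If $o'=o+v$ with $v\ne0$, then at least half the support of $v$ is in error. For fixed $v$ this has probability at most $2^{|v|}2^{-4|v|}=8^{-|v|}$. So decoding fails with probability at most $\Phi(\Gamma)$.

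\emph{Simulation.} The sum is obtained by a fixed Markov kernel from
\[
o,\qquad (\alpha_i)_{i:\,o_i=0},\qquad \Gamma\alpha.
\]
Suppose that $\ker\Gamma$ contains a vector $v$ of odd weight supported in the support of $o$. Then $\alpha\mapsto\alpha+v$ changes the parity of $\alpha$ and fixes these data. Given such an $o$, their law does not depend on $a$. By linear duality, if no such $v$ exists, then some vector $\one+\zeta\Gamma$ vanishes on the support of $o$. For uniform $o\in\F^r$ this has probability at most $\Phi(\Gamma)$, and fixing the parity at most doubles it. So the sum is within $2\Phi(\Gamma)$ of the law it has when $a=0$ and $o$ has parity $s_a$.
\end{proof}

Now let $f$ be local, with $\ell$ outputs. There is one party for each input bit, which holds that bit, and one party for each output. The map $\psi$ reads off the input bits.

Consider an output $\varphi(x_1,\dots,x_c)$, where $c\le10$. Its party draws uniform $\rho\in\F^c$ and uniform bits $\kappa_{t,e}$ for $t\le c$ and $e\in\F^c$. It publishes the table $D$ and prepares the labels $\Lambda_t(0),\Lambda_t(1)$, where
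\[
D(e)=\varphi(e+\rho)+\sum_t\kappa_{t,e},\qquad
\Lambda_t(b)=\Big(b+\rho_t,\ \big(\kappa_{t,e}\cdot 1\{e_t=b+\rho_t\}\big)_e\Big).
\]
The labels $\Lambda_t(x_t)$ reveal the uniform vector $e^*=x+\rho$ and the uniform bits $\kappa_{t,e}$ with $e_t=e^*_t$. Given these, $D(e^*)$ is $\varphi(x)$ plus a known bit, and the other entries of $D$ are independent and uniform. So the table and these labels determine $\varphi(x)$, and their law depends only on $\varphi(x)$.

Reveal each bit of $\Lambda_t(x_t)$ by a selector between the party of $x_t$ and the party of $\varphi$, using fresh coordinates and fresh randomness. There are $O(\ell)$ selectors, and they are independent given $x$ and all $\rho,\kappa$. Their errors add, so $r=O(\log(2\ell/\eps))$ gives (E1) and (E2).

By locality, every party is in $O(1)$ selectors, and its state has $O(r)$ bits. After padding the states to a common length, $Q=2^{O(r)}$ is polynomial in $\ell/\eps$. Given $x$, the random bits other than the padding split into one block for each output $\varphi$. Each block has $O(r)$ bits and affects only its own coordinates. Enumerating each block gives (E3). \qed

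\section{Strata as wires: proof of Proposition~\ref{prop:table}}\label{app:table}

Subtracting constants does not change the level sets of $G$, so assume $G_j(0)=0$ for all $j$.

\paragraph{Networks and tables.}
Take a loopless directed multigraph with a root vertex, and a set of responses $K_e\subseteq\{0,\dots,Q-1\}$ for each edge $e$. The rows of the table are the vertices and its columns are the edges. Stratum $(i,e)$ has total zero unless $i$ is an endpoint of $e$. In column $e$, each response outside $K_e$ has a small probability $\tau>0$, and the responses in $K_e$ are equally likely. The probabilities do not depend on the row, so this is a no-three-way instance.

Suppose that $u$ has no response outside the sets $K_e$, and let $v\in\fib(u)$. The column-by-response margins force the same support on $v$. They also force $v-u$ to equal some vector $\phi_e\in\mathbb Z^{K_e}$ at the head of $e$, and $-\phi_e$ at its tail. The stratum totals say that each $\phi_e$ has sum zero. The row-by-response margins say that
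\begin{equation}\label{eq:flow}
\sum_{e\text{ into }i}\phi_e=\sum_{e\text{ out of }i}\phi_e\qquad\text{for every vertex }i.
\end{equation}
Conversely, every such \emph{circulation} $\phi$ gives a point of $\fib(u)$, provided the resulting table is nonnegative. The equation at the root follows by summing the others.

\paragraph{Gates.}
Let $\bv_k$ be the unit vectors. A \emph{wire of type} $(k,l)$ is an edge with $K_e=\{k,l\}$. It \emph{carries} $t$ if $\phi_e=t(\bv_k-\bv_l)$. Equation \eqref{eq:flow} provides the following gates.
\begin{itemize}
\item A vertex with two incoming wires and one outgoing wire, all of one type, adds.
\item A vertex with an incoming wire of type $(k,l)$ and outgoing wires of types $(k,g)$ and $(g,l)$, where $g\notin\{k,l\}$, copies its input to both outputs.
\item A vertex whose only edges are incoming wires of types $(k,l)$ and $(l,k)$ forces their values to be equal.
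\item A wire into the root discards a value. A wire out of the root introduces a free integer.
\end{itemize}
Copying and discarding one output changes one entry of a type. At most three such changes convert any type to any other, through $(k,l),(k,g),(k',g),(k',l')$ with $g\notin\{k,k'\}$. So the gates can be composed freely.

\paragraph{The network for $G$.}
For each party $j$, draw an edge allowing all responses from the root to a new vertex. Give its head stratum total one. Every other endpoint stratum in the network is \emph{large}, with total $N_0$ to be chosen below. The argument also allows totals greater than $N_0$. Clearly $\sigma(U)$ is uniform and independent of the large strata.

If the response of party $j$ changes from $\sigma_j$ to $\sigma'_j$, its edge has
\[
\phi=\bv_{\sigma'_j}-\bv_{\sigma_j}=\sum_{k\ge1}\xi_{jk}(\bv_k-\bv_0),\qquad \xi_{jk}=1\{\sigma_j'=k\}-1\{\sigma_j=k\}.
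\]
Attach to its vertex one outgoing wire of type $(k,0)$ for each $k\ge1$. This wire must carry $\xi_{jk}$. For each coordinate $i$ of $G$ that is not identically zero, introduce a free integer $s_i$ and use the gates to impose
\[
\sum_{(j,k):\ G_j(k)_i=1}\xi_{jk}=s_i+s_i.
\]
Discard unused wires. A circulation with prescribed $\sigma'$ now exists if and only if $G(\sigma')=G(\sigma)$. It is unique, and is found by evaluating the gates. For fixed $j$, any subset of the $\xi_{jk}$ sums to $-1$, $0$ or $1$. So every entry of the circulation has absolute value at most $J$.

\paragraph{Typical counts.}
Call a column \emph{regular} if it has no response outside $K_e$ and, in each of its large strata, every count on $K_e$ is within $N^{2/3}$ of $\mu=N/|K_e|$. Here $N$ is the total of the stratum. Call $u$ regular if all columns are. The number $d$ of cells does not depend on the totals. By Hoeffding's inequality,
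\begin{equation}\label{eq:irregular}
\Pr(U\text{ is not regular})\le Q\tau\sum_sN_s+2d\exp(-2N_0^{1/3}).
\end{equation}
Let $N_0\ge(4QJ)^3$, and let $u$ be regular. In a large stratum, every number within $J$ of a count on $K_e$ lies in the interval $\mu(1\pm2QN^{-1/3})$, and $2QN^{-1/3}\le1/2$. Hence all the circulations above give nonnegative tables, which proves the bijection.

If such a count changes from $u_c$ to $v_c$, then
\begin{equation}\label{eq:smooth}
\big|\log(v_c!/u_c!)-(v_c-u_c)\log\mu\big|\le4JQN^{-1/3}.
\end{equation}
The terms $(v_c-u_c)\log\mu$ cancel within each stratum, and the strata of total one contribute only factorials equal to one. So $|\log(H_u(v)/H_u(u))|\le4dJQN_0^{-1/3}$ throughout the fiber. It follows that $H_u$ is within $8dJQN_0^{-1/3}$ of uniform. Choose $N_0$ polynomially large, and then $\tau$ polynomially small, so that this bound and \eqref{eq:irregular} are at most $\eps$. \qed

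\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Apply Propositions~\ref{prop:read}--\ref{prop:table} in order, with $\eps=\eta/12$. Let $X$ be $\sigma$ followed by the three maps $\psi$. Each intermediate seed is uniform, and so is $X(U)$.

For either target, Proposition~\ref{prop:table} shows that its image under $\sigma$ is within $2\eps$ of $\nu_G(\sigma(U))$ on average. By Lemma~\ref{lem:transfer}, the three encodings add at most $5\eps$, $5\eps$ and $0$. This proves (i).

Given $\sigma$, we can generate $U$ conditionally on $\sigma(U)=\sigma$ by drawing the large strata. Given a regular $U$ and $\sigma'$ with $G(\sigma')=G(\sigma(U))$, we can compute the corresponding point of $\fib(U)$. Hence fiber samplers and resamplers for $G$ convert into each other with added error at most $2\eps$. Lemma~\ref{lem:transfer} now gives (ii).
\end{proof}

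\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Clearly (b) implies (a).

\emph{(a) implies (c), for either target.} We use the prefix argument of \cite{HHRVW}. Let $f_i$ consist of the first $i$ output bits of $f$. By (a) and Theorem~\ref{thm:universal}, each $f_i$ has a resampler $R_i$ of error at most $\gamma$, running in time polynomial in $|f|$ and $1/\gamma$. Given $y=f(x)$, start from a uniform $x_0$. For $i=1,\dots,\ell$, run $R_{i-1}(x_{i-1})$ independently $T$ times. Let $x_i$ be the first result whose first $i$ output bits agree with $y$.

Compare this with the ideal process in which, given $y$ and the past, $x_i$ is uniform on $f_i^{-1}(y_1,\dots,y_i)$. In that process $x_{i-1}$ is marginally uniform. So replacing the $T$ calls at step $i$ by exact ones costs at most $T\gamma$. Given $x_{i-1}$, the bit $y_i$ has the same law $(q_0,q_1)$ as the $i$th output bit of an exact resample. All $T$ exact calls therefore miss with probability $\sum_bq_b(1-q_b)^T\le2/T$. Otherwise the first hit has the ideal law. The total failure probability is at most $\ell(T\gamma+2/T)$. Take $T=\lceil4\ell/\delta\rceil$ and $\gamma=\delta/(2\ell T)$.

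\emph{(c) implies (b).} The error of a sampler $S$ that sees only $MU$ is the distance between the laws of $(MU,U)$ and $(MU,S(MU))$. Round the probabilities to dyadic rationals, changing the law of $U$ by at most $\delta/4$. This changes the error by at most $\delta/2$.

Now $U=u(x)$ for uniform $x\in\{0,1\}^m$, where each individual compares its own block of bits with the cumulative probabilities. The map $f(x)=Mu(x)$ is a program of polynomial size: scan the individuals and store the running value of one coordinate. It suffices to sample almost uniformly from $\mathcal X=f^{-1}(y)$, given $y=f(x)$. We follow \cite{IL89}.

Let $\gamma=2^{-t}$ with $\delta/16<\gamma\le\delta/8$, where we assume $\delta\le1$. For $1\le i\le m+t$, apply (c) to the program
\[
(x,h)\longmapsto(f(x),h,h(x)),\qquad h:\F^m\to\F^i\text{ affine},
\]
with failure probability $\gamma^2/(m+t)$. By Markov's inequality, outside a set of $y$ of probability $\gamma$, the failure probability given $y$ is at most $\gamma$ for all $i$. Fix such a $y$.

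A \emph{trial at level $i$} runs the inverter on $(y,h,v)$, with $h$ and $v$ uniform, and succeeds if it returns a valid preimage. It returns a given $x\in\mathcal X$ with probability $2^{-i}q_x$, where $q_x\le1$ is the probability that the inverter returns $x$ on input $(y,h,h(x))$. Suppose that $2^i\ge|\mathcal X|/\gamma$. By pairwise independence, $h(x)$ is shared by another point of $\mathcal X$ with probability at most $\gamma$. So the average of $q_x$ over $\mathcal X$ is at least $1-2\gamma$, and the result of a successful trial is within $2\gamma$ of uniform. At the least such $i$, a trial succeeds with probability at least $(1-2\gamma)\gamma/2\ge\gamma/4$.

Run $4/\gamma^2$ trials at each level, from $m+t$ downward, and return the first success. The procedure passes below that least level with probability at most $e^{-1/\gamma}\le\gamma$. Its error is at most $4\gamma\le\delta/2$.
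\end{proof}

\section{Proofs of the consequences}

Throughout, $x$ denotes a uniform integer in $[0,2^{3\lambda})$, and instances are built with $\eta=1/\lambda$. For $q\in\mathcal C_\lambda$, all residues modulo $q$ have the same number of representatives up to a factor $1+O(2^{-\lambda})$. Also, $x$ is a unit with probability $1-O(2^{-\lambda})$. A square unit has four square roots. So if $x'$ is an exact resample for $x\mapsto x^2\bmod q$, then $\gcd(x-x',q)$ is a prime factor of $q$ with probability $1/2-o(1)$.

\begin{proof}[Proof of Corollary~\ref{cor:none}]
Let $f$ consist of $\lambda^3$ independent blocks $(q,x)\mapsto(q,x^2\bmod q)$, where $q$ is uniform in $[1,2^{2\lambda}]$. By the prime number theorem, $q\in\mathcal C_\lambda$ with probability $\Omega(\lambda^{-2})$. So with probability $1-o(1)$, an exact resample factors the modulus of some block with $q\in\mathcal C_\lambda$.

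Suppose that a polynomial-size fiber sampler has error at most $1-c$ for a constant $c>0$ and infinitely many $\lambda$. The resampler given by Theorem~\ref{thm:universal} then achieves this event with probability at least $c-o(1)$. For some fixed block, it does so with probability at least $c/(2\lambda^3)$. Place a uniform challenge from $\mathcal C_\lambda$ in that block and draw all other inputs. The challenge is factored with at least this probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unlearnable}]
Let $f$ consist of $\lambda$ independent blocks $x\mapsto x^2\bmod q$. A circuit that stores the four square roots of $1$ can multiply each $x$ by a random one of them and return a uniform representative. This resamples with error $O(\lambda2^{-\lambda})$, and Theorem~\ref{thm:universal} converts it to the required fiber sampler.

An exact resample factors $q$ with probability $1-o(1)$. So a polynomial-time procedure with average error at most $1-c$ factors a uniform $q\in\mathcal C_\lambda$ with probability at least $c-o(1)$.
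\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pvalue}]
Given a unit $y$ modulo $q$, let $f(b,x)=y^bx^2\bmod q$, where $b$ is a bit. Construct the instance for $f$. Let $W(\sigma)$ be the number of voters with mask $1$ in the gadget for $b$ in Appendix~\ref{app:local}. Each mask is held by one party, and we number the states so that state $0$ holds the bit $0$. Then $t=W(\sigma')-W(\sigma)$ is a sum of some of the $\xi_{jk}$.

Add gates that compute $t$ and discard it along a wire $e^*$. Give the two strata of $e^*$ total $N_1$, and all other large strata total $N_2$, where
\[
N_1=\max\{N_0,(\lambda J^2)^3\},\qquad N_2=(\lambda dJQ)^3N_1^2.
\]
Here $d$ and $N_0$ refer to the enlarged network. Choose $\tau$ last. Appendix~\ref{app:table}, and hence Theorem~\ref{thm:universal}, apply to this instance.

\emph{The statistic.} On a fiber, the likelihood-ratio statistic equals $2L(v)$ plus a constant, where $L(v)=\sum_cv_c\log v_c$. Write $L=L^*+L^\circ$, where $L^*$ is the contribution of column $e^*$. Let $u$ be regular and $v\in\fib(u)$. The mean value theorem gives the analogue of \eqref{eq:smooth} for $v_c\log v_c$, with $1+\log\mu$ in place of $\log\mu$. Together with Taylor's formula in column $e^*$, this yields
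\[
|L^\circ(v)-L^\circ(u)|\le4dJQN_2^{-1/3},\qquad L^*(v)-L^*(u)=t\Theta+O(J^2/N_1),
\]
where $\Theta$ is the suitably signed log odds ratio of the $2\times2$ table in column $e^*$ of $u$. By the choice of totals,
\begin{equation}\label{eq:stat}
L(v)-L(u)=t\Theta+o(N_1^{-2/3}).
\end{equation}

Let $b$ be the first bit of $X(U)$. Let $\mathcal A$ be the event that column $e^*$ is regular and $(2b-1)\Theta\ge N_1^{-2/3}$. Exchanging the two strata of $e^*$ negates $\Theta$. Given one stratum, consecutive values of $\Theta$ are at least $4/N_1$ apart, and each has probability $O(N_1^{-1/2})$. So a regular column with $|\Theta|<N_1^{-2/3}$ has probability $O(N_1^{-1/6})$. It follows that $\mathcal A$ is independent of the other columns, and that $\Pr(\mathcal A)=1/2-o(1)$.

Draw $V$ from $H_U$, and let $b'$ be the first bit of $X(V)$. Apply Lemma~\ref{lem:transfer} to the additive encoding. With probability $1-o(1)$, the seeds of the local map read from $U$ and $V$ give the same output. In that case the masks in the gadget for $b$ agree up to a global flip. Then $t=0$ if $b'=b$, and $t$ is a nonzero integer with the sign of $1-2b$ if $b'\ne b$.

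\emph{If $y$ is a square,} Theorem~\ref{thm:universal}(i) shows that, with probability $1-o(1)$ over $U$, the event $b'\ne b$ has $H_U$-probability $1/2+o(1)$. On $\mathcal A$, equation \eqref{eq:stat} gives $L(V)<L(U)$ on all but $o(1)$ of this event. Hence
\[
\Pr\big(\mathcal A,\ \pv(U)\le0.51\big)=1/2-o(1).
\]

\emph{If $y$ is not a square,} then $b'=b$ and $t=0$ with probability $1-o(1)$. Let $p^\circ$ be the fraction of $\sigma'\in G^{-1}(G(\sigma(U)))$ whose table $v$ has $t=0$ and $L^\circ(v)\ge L^\circ(U)$. Set $p^\circ=1$ if a column other than $e^*$ is not regular. Then $p^\circ$ depends only on the columns other than $e^*$, so it is independent of $\mathcal A$. Moreover, $\pv(U)-p^\circ$ tends to zero in probability. Since $\Pr(\pv(U)\le c)\le c$ for all $c$,
\[
\Pr\big(\mathcal A,\ \pv(U)\le0.71\big)\le0.355+o(1).
\]

Let $\hat p$ be the estimate returned by the algorithm. The event $\mathcal A\cap\{\hat p\le0.61\}$ has probability at least $0.45-o(1)$ when $y$ is a square, and at most $0.405+o(1)$ otherwise. These bounds are uniform in $q$ and $y$. We can generate $U$ and check the event in polynomial time, so independent repetitions distinguish the two cases.
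\end{proof}

\end{document}
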